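# CADENCE: Power-Law Staleness for Worst-Case Optimal Skip-Broadcast near a Minimum in Large-Scale Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distributed GNN systems save communication by skipping broadcasts and reusing historical embeddings. How much can be skipped without slowing training has been an open question. We answer it, up to constants that depend on the depth and the tolerated slowdown, for gradient descent near a nondegenerate minimum of a smooth $L$-layer GNN on a sufficiently large graph with no dominant node. Let $\kappa$ be the condition number and $\varrho$ the relative curvature outside the Gauss–Newton part of the Hessian. When $1/\kappa+\varrho$ is small, the fraction of rows that must be broadcast per epoch is, in the worst case,
$$\Theta\big((1/\kappa+\varrho)^{c_L}\big),\qquad c_L=\frac12+\frac1{3\cdot2^{L-1}-2}.$$
The lower bound holds for every skipping rule, including adaptive and clairvoyant ones. The upper bound is attained by CADENCE, which draws each row's refresh rate from a power law and leaves the arithmetic of training unchanged. For $\varrho=O(1/\kappa)$ and $L=2,3,4$, each constant-factor error reduction costs on the order of $\kappa^{1/4}$, $\kappa^{2/5}$ and $\kappa^{5/11}$ full broadcasts. This is below the $\sqrt\kappa$ that accelerated methods need with exact embeddings.

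## 1 INTRODUCTION

Graph neural networks (GNNs) [2] on large graphs are trained across many workers. Each layer multiplies an embedding matrix by the adjacency matrix, so the workers exchange a matrix with one row per node at each layer of each epoch [3]. This traffic often dominates the running time.

Peng et al. [1] proposed SANCUS, in which workers skip some of these broadcasts and read cached rows instead. They give three rules for bounding the staleness of the cache and measure savings of up to 74%. Their cost formula leaves the number of skipped broadcasts undetermined, and they identify the choice of staleness, with its tradeoff between runtime and error, as an open problem.

In this paper we solve that problem near a minimum, in the worst case over networks. Staleness is usually analyzed as an error to be kept small. We design its *distribution*. When different rows have different ages, the gradient is an average over past weights, and a suitable average acts as momentum. The difficulty is that a gradient passes through up to $2(L-1)$ caches in series, and each layer uses a different part of that series. The optimal exponent comes from keeping all these feedback loops stable at once.

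Our contributions are as follows.

**(1) A Lower Bound for All Skipping Rules.** For small $1/\kappa+\varrho$, there is a network on which every schedule that retains a fixed share of the full-graph convergence rate broadcasts an $\Omega((1/\kappa+\varrho)^{c_L})$ fraction of the rows (Theorem 1).

**(2) A Matching Schedule.** CADENCE retains any prescribed share $\gamma<1$ of that rate with an $O((1/\kappa+\varrho)^{c_L})$ fraction (Theorem 2). It covers nonlinear networks with all layers trained. The guarantee is local, and it needs $N\gtrsim\Gamma^2\kappa^3\log(2\kappa\Gamma)$ nodes, where $\Gamma/N$ bounds the influence of one row.

**(3) Separations.** When $\varrho=O(1/\kappa)$, this cost is polynomially smaller than that of every rule that skips whole blocks of a fixed number of workers. It is also polynomially smaller than that of acceleration with exact embeddings (Table 1).

Table 1: Worst-case embedding traffic, in full broadcasts per constant-factor error reduction, for $\varrho=O(1/\kappa)$ and large $N$.

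| Method | Traffic |
|---|---|
| One fixed refresh period for all rows | $\Theta(\kappa)$ |
| Any whole-block skipping rule, fixed number of workers | $\Omega(\sqrt\kappa)$ |
| Accelerated gradient methods, exact embeddings [18] | $\Theta(\sqrt\kappa)$ |
| Best schedule at the full-graph pace, $L=2$ | $\Theta(\kappa^{1/4})$ |
| Same, $L=3$ | $\Theta(\kappa^{2/5})$ |
| Same, $L=4$ | $\Theta(\kappa^{5/11})$ |

We count only traffic that grows with the graph. The weight gradients are still all-reduced in every epoch. The lower bound does not cover methods that rescale, extrapolate or compress messages. Our constants are large, and we report no experiments.

## 2 PRELIMINARIES

### 2.1 Graph Neural Networks

Let $\hat A$ be the normalized adjacency matrix of a graph with $N$ nodes, and let $H^{(0)}$ hold the features. Fix a depth $L\ge2$ and weights $w=(w_1,\dots,w_L)$. Norms without a subscript are Euclidean or spectral.

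**Forward Propagation.** For layer maps $f_\ell$, node losses $\mathcal L_v$ and weight decay $\mu\ge0$,
$$H^{(\ell)}_v=f_\ell\big((\hat AH^{(\ell-1)})_v,\,w_\ell\big),\qquad \mathcal L(w)=\frac1N\sum_v\mathcal L_v(H_v^{(L)})+\frac\mu2\|w\|^2 .$$
A GCN has $f_\ell(t,W)=\sigma(tW)$.

**Backpropagation.** Starting from $U^{(L)}_v=\nabla\mathcal L_v(H^{(L)}_v)$,
$$\delta^{(\ell)}_v=(\partial_1f_\ell)^\top U_v^{(\ell)},\qquad U^{(\ell-1)}=\hat A^\top\delta^{(\ell)},$$
$$w_\ell\leftarrow w_\ell-\eta\Big(\frac1N\sum_v(\partial_2f_\ell)^\top U_v^{(\ell)}+\mu w_\ell\Big).$$

The product $\hat AH^{(0)}$ is computed once. Put $n=L-1$. An epoch then has $2n$ *exchanges*: $H^{(1)},\dots,H^{(L-1)}$ and $\delta^{(L)},\dots,\delta^{(2)}$. We call $\{H^{(L-i)},\delta^{(L-i+1)}\}$ *pair $i$*, and $w_{L-i}$ *weight block $i$*. The loop from block $i$ to the loss and back crosses exactly the pairs $1,\dots,i$.

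### 2.2 Problem Definition

**Definition 1 (Skip-Broadcast Schedule).** Each exchange has a cache of $N$ rows, and every product with $\hat A$ or $\hat A^\top$ reads that cache. A *schedule* specifies which rows are recomputed, broadcast and overwritten just before the product in each epoch. All rows are sent in epoch 0. The *load* over $T$ epochs is the largest number of rows sent by one exchange, divided by $NT$.

This is the mechanism of [1, Eq. (7)] at the granularity of rows. As in the cost analysis of [1], both passes may skip. We do not clip gradients.

From now on $w_t$ denotes the whole weight vector at epoch $t$. Let $w^\star$ be a stationary point at which all layer maps and losses are locally $C^2$. Three parameters describe it.

**Definition 2 (Condition Number).** The matrix $Q=\eta\nabla^2\mathcal L(w^\star)$ has spectrum in $[1/\kappa,1]$.

Full-graph training therefore contracts locally at rate $1-1/\kappa$. A run *keeps pace $\gamma$* over $T$ epochs if
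$$\|w_T-w^\star\|\le e^{-\gamma T/\kappa}\|w_0-w^\star\|.$$

The chain rule writes $Q$ as a sum of matrices, one for each *path* from a weight block through node-level operations to a gradient block. A path turns from the forward pass to the backward pass exactly once. It is a *Gauss–Newton path* if it turns through some $\nabla^2\mathcal L_v$. Otherwise it turns through a second derivative of some $f_\ell$, contracted with $U^{(\ell)}_v$, and we call it a *residual path*. Weight decay counts as a residual path that crosses no exchange.

**Definition 3 (Residual Curvature).** Let $R_J$ be the sum of the residual paths that cross exactly the set $J$ of exchanges. We assume $\sum_J\|R_J\|\le\varrho$ and write $\theta=1/\kappa+\varrho$.

At an exact fit without weight decay, $\varrho=0$.

**Definition 4 (Spread).** For some $\Gamma\ge1$ and every cached row, the Frobenius norms of the paths through that row sum to at most $\Gamma/N$.

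Every such path carries the factor $1/N$. Hence $\Gamma$ is independent of $N$ whenever $\eta$, the widths, the derivatives at $w^\star$, and the absolute row and column sums of $\hat A$ are bounded.

Our problem is to find the least load that keeps pace. The answer uses the exponents
$$a_1=\tfrac23,\qquad a_{i+1}=\tfrac12(1+a_i),\qquad c_L=\frac1{2a_n}=\frac12+\frac1{3\cdot2^{L-1}-2}.\tag{1}$$

## 3 THE CADENCE SCHEDULE

### 3.1 Overview

Each cached row draws a number $\xi>0$ once. It is then sent in each epoch with probability $\xi/(1+\xi)$. Writing $s=1-z$, its stationary age has generating function
$$F(s)=\mathbb E\,z^{\rm age}=\mathbb E\frac{\xi}{\xi+s}.\tag{2}$$

Ages add along a path, so these functions multiply. A geometric total age gives heavy-ball dynamics [12, 15]. We therefore choose the laws so that, over the relevant frequencies, the *product* around each layer's loop is nearly geometric. This calls for square roots, and hence for power laws. We also leave gaps in the law of pair 1. They provide a phase lead at the frequencies where the deeper loops stop responding.

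### 3.2 Power-Law Refresh Rates

**Proposition 1.** *Let $[l_j,u_j]$ be finitely many disjoint intervals in $(0,\omega)$, called bands, and set*
$$F(s)=\frac1{1+s/\omega}\prod_j\Big(\frac{1+s/u_j}{1+s/l_j}\Big)^{1/2}.$$
*There is a probability law for $\xi$ that satisfies (2). It has density $|F(-x)|/(\pi x)$ on the bands and its remaining mass at $\omega$. Its mean is $\omega\prod_j(l_j/u_j)^{1/2}$.*

PROOF. The function $F$ is analytic apart from the cuts $[-u_j,-l_j]$ and a simple pole at $-\omega$ with positive residue. It is $O(1/|s|)$ at infinity, and its endpoint singularities are integrable. On the upper side of each cut it equals $-\mathrm i|F|$.

Cauchy's formula gives $F(s)=\int(x+s)^{-1}\,d\sigma(x)$ for a positive measure $\sigma$, with density $|F(-x)|/\pi$ on the bands and an atom at $\omega$. The measure $d\sigma(x)/x$ has mass $F(0)=1$ and mean $\lim_{s\to\infty}sF(s)$. □

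Fix $\gamma\in(0,1)$ and define
$$\zeta=\frac{1-\gamma}2,\qquad g=\frac{10^5n\theta}{\zeta},\qquad \Lambda=100\cdot32^n,\qquad \psi=(\Lambda g)^{c_L},$$
$$h_i=\psi^{a_i},\qquad \omega_i=32h_i,\qquad g_i=h_i^2/\Lambda .$$
There is $\theta_0=\theta_0(L,\gamma)>0$ such that $\theta\le\theta_0$ implies
$$g=g_n<\dots<g_1<h_n<\omega_n<\dots<h_2<\omega_2<h_1<\tfrac1{20}.\tag{3}$$

Let $F_i$ be the function of Proposition 1 with $\omega=\omega_i$ and the following bands:

- For $i\ge2$, the single band $[g_i,g_{i-1}]$.
- For $i=1$, the bands $[g_1,h_n]$ and $[\omega_{j+1},h_j]$ for $1\le j<n$.

For $L=2$, the density is of order $\sqrt g\,x^{-3/2}$ in the interior of $[g,h_1]$.

**Algorithm 1** CADENCE with period $T$.

1. If $\theta>\theta_0$, send every row in every epoch. Otherwise continue.
2. Each row of each exchange in pair $i$ independently draws $\xi$ from the law of $F_i$.
3. In epoch 0, send all rows.
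4. In epochs $1,\dots,T-1$, send each row independently with probability $\xi/(1+\xi)$.
5. Repeat the same $T$-epoch pattern.

The schedule needs neither a staleness check nor a coordinator.

## 4 THEORETICAL RESULTS

Section 4.1 bounds the load of CADENCE and proves the lower bound for all schedules. Section 4.2 proves that CADENCE keeps pace.

### 4.1 Communication Cost Analysis

By (1), $h_1^3=\psi^2$ and $h_i^2=\psi h_{i-1}$ for $i\ge2$. Proposition 1 then gives
$$\mathbb E\xi=\frac{32h_i^2}{h_{i-1}}=32\psi\quad(i\ge2),\qquad \mathbb E\xi=32h_1^{3/2}\sqrt{\frac{32^{n-1}}\Lambda}\le32\psi\quad(i=1).\tag{4}$$
So each exchange sends an expected $O(\theta^{c_L})$ fraction of its rows in each of the epochs $1,\dots,T-1$. We now show that this order is necessary.

**The hard instance.** Take the complete graph, so that $\hat A=\mathbf 1\mathbf 1^\top/N$. Use zero features, $\eta=1$ and $\mu=0$. Let $S$ be the diagonal matrix of the $T+1$ Gauss–Chebyshev nodes of $[\theta,1]$.

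An embedding consists of vectors $y_0,\dots,y_n\in\mathbb R^{T+1}$ and a scalar $y_*$. Layer $L-i$ copies its aggregated input, adds its weight vector $b$ to $y_i$, and adds $-\frac\varrho2\|b\|^2$ to $y_*$. The loss at every node is $\frac12\sum_iy_i^\top Sy_i+y_*$.

Then $w^\star=0$, and $Q$ is block diagonal with blocks $S-\varrho I$. The only residual term is $R_\emptyset=-\varrho I$. Definitions 2–4 hold with $\Gamma=L\sqrt{T+1}$ for every $N$. For $\varrho=0$, this is a linear GCN with trainable biases. We start with all weights equal to 1.

Fix any realized schedule with load at most $\varphi$. All freshly computed rows of an exchange are equal. Its cache therefore acts on a sequence $y$ by
$$(Cy)_t=\frac1N\sum_v y_{\,\text{last refresh of row } v\text{ up to } t}.$$
Let $C_i^{\rm f}$ and $C_i^{\rm b}$ be the forward and backward operators of pair $i$. Put $\mathcal K_0=I$ and $\mathcal K_i=C_i^{\rm b}\mathcal K_{i-1}C_i^{\rm f}$.

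The backward message in channel $y_*$ always equals 1. Hence a coordinate of block $i$ with $S$-eigenvalue $\lambda$ obeys
$$e_{t+1}=(1+\varrho)e_t-\lambda(\mathcal K_ie)_t,\qquad e_0=1.\tag{5}$$
Write $e_T=P_i(\lambda)=\sum_{m\le T}c_{i,m}(-\lambda)^m$.

**Lemma 1.** *All $c_{i,m}$ are nonnegative, and for $i\ge1$ and $x>0$,*
$$P_i(-1)\le e^{\varphi T/\sqrt x}\,P_{i-1}(-x).$$

PROOF. Put $k_u(t)=(1+\varrho)^{t-1-u}\mathbf 1[t>u]$. Unrolling (5), with $u_0=-1$, gives
$$c_{i,m}=\sum_{0\le u_1<\dots<u_m<T}k_{u_m}(T)\prod_{j=1}^m(\mathcal K_ik_{u_{j-1}})_{u_j}\ \ge0.\tag{6}$$

Let $b(u,t]$ be the number of rows that an exchange sends in epochs $u+1,\dots,t$, divided by $N$. Suppose $y$ is nonnegative, nondecreasing and zero up to time $u$. Then $Cy$ has the same three properties. Moreover $(Cy)_t\le b(u,t]\,y_t$, because only rows refreshed after $u$ contribute. All the operators are positive and causal, so
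$$(\mathcal K_ik_u)_t\le b_i^{\rm b}(u,t]\;b_i^{\rm f}(u,t]\;(\mathcal K_{i-1}k_u)_t.\tag{7}$$

The intervals $(u_{j-1},u_j]$ are disjoint. By the AM–GM inequality, each exchange satisfies $\prod_jb(u_{j-1},u_j]\le(\varphi T/m)^m$. Therefore
$$c_{i,m}\le(\varphi T/m)^{2m}c_{i-1,m}\quad(m\ge1),\qquad c_{i,0}=c_{i-1,0}.$$
The inequality $(y/m)^m\le e^{y/e}$ gives $(\varphi T/m)^{2m}\le x^me^{\varphi T/\sqrt x}$. Summing over $m$ proves the claim. □

**Lemma 2.** *Let $\theta\le\frac14$ and $V\ge0$. Suppose a polynomial satisfies $|P|\le\varepsilon$ on $[\theta,1]$ and $|P|\le\varepsilon e^V$ on the unit disc. Then for $0\le x\le\frac12$,*
$$|P(-x)|\le\varepsilon\exp\big(\tfrac32\sqrt{x+\theta}\;V\big).$$

PROOF. The function $\log(|P(\theta+(1-\theta)u^2)|/\varepsilon)$ is subharmonic on the upper half of the unit disc. It is at most 0 on the diameter and at most $V$ on the arc. The harmonic measure of the arc at $u=\mathrm iy$ is $\frac4\pi\arctan y\le\frac4\pi y$. Apply the maximum principle at $y=\sqrt{(x+\theta)/(1-\theta)}$. □

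**Theorem 1.** *Let $L\ge2$, $\gamma\in(0,1]$, $\theta\le(\gamma/30)^3$ and $e^{\gamma T/\kappa}\ge L(2T+1)$. On the hard instance, for any $N$, every schedule that keeps pace $\gamma$ over $T$ epochs satisfies the following.*

**(a)** *Its load exceeds $(\gamma/30)^{3/2}\,\theta^{c_L}$.*

**(b)** *If every broadcast contains at least $N/p$ rows, its load is at least $\gamma\sqrt\theta/(6p)$.*

PROOF. Keeping pace implies that the mean of $P_i^2$ over the Chebyshev nodes is at most $Le^{-2\gamma T/\kappa}$, for each $i$. If $P_i$ has Chebyshev coefficients $d_0,\dots,d_T$, this mean equals $d_0^2+\frac12\sum_{j\ge1}d_j^2$. By Cauchy–Schwarz, $\sup_{[\theta,1]}P_i^2$ is at most $2T+1$ times the mean. Hence
$$|P_i|\le\varepsilon:=e^{-\gamma T/(2\kappa)}\quad\text{on }[\theta,1].$$
Since $P_i(0)=(1+\varrho)^T$, we also have
$$T^{-1}\log(P_i(0)/\varepsilon)\ge\gamma\theta/2.\tag{8}$$

**(a)** Put $V_i=T^{-1}\log(P_i(-1)/\varepsilon)$. The coefficients $c_{i,m}$ are nonnegative, so $|P_i|\le P_i(-1)$ on the unit disc. Lemmas 1 and 2 give
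$$V_{i+1}\le\frac\varphi{\sqrt x}+\frac32\sqrt{x+\theta}\;V_i\qquad(0<x\le\tfrac12).\tag{9}$$

Suppose the load is at most $\varphi=(\gamma/30)^{3/2}\theta^{c_L}$. Since $c_L\le\frac34$, we have $\theta^{5/4}\le\varphi\le1$. We claim that $V_i\le9\varphi^{a_i}$ for $1\le i\le n$.

*Base case.* We have $P_0(-x)=(1+\varrho+x)^T$. Lemma 1 with $x=\varphi^{2/3}$ gives
$$V_1\le2\varphi^{2/3}+\theta\le3\varphi^{2/3}.$$

*Inductive step.* Take $x=\varphi^{1-a_i}/9$. Then $x\ge\theta^{5/12}/9\ge2\theta$, and (9) gives
$$V_{i+1}\le\big(3+\tfrac92\sqrt{3/2}\big)\varphi^{a_{i+1}}\le9\varphi^{a_{i+1}}.$$

*Conclusion.* As $a_n\ge\frac23$ and $a_nc_L=\frac12$, we get $V_n\le0.3\gamma\sqrt\theta$. Lemma 2 at $x=0$ then bounds the left side of (8) by $0.45\gamma\theta$, a contradiction.

**(b)** Each exchange is refreshed in at most $m=\lfloor p\varphi T\rfloor$ epochs. By (6) and (7), $\deg P_n\le m$. Chebyshev's extremal inequality gives
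$$P_n(0)\le\varepsilon\Big(\frac{1+\sqrt\theta}{1-\sqrt\theta}\Big)^m\le\varepsilon e^{3m\sqrt\theta}.$$
Comparing with (8) finishes the proof. □

The theorem concerns realized schedules, so it does not matter how a rule chooses them. Part (b) covers all three rules of [1] with $p$ equal workers. Taking $p=N$ also shows that load $O(\theta^{c_L})$ requires $N$ to grow polynomially in $1/\theta$.

A single period $\tau$ for all rows does worse still. By (5), one period multiplies a coordinate of block $n$ by $1-(\lambda-\varrho)\sum_{j<\tau}(1+\varrho)^j$. For the largest $\lambda$, this factor is below $-1$ whenever $\tau\ge3$.

### 4.2 Convergence Analysis

#### 4.2.1 Proof Roadmap

- **Lemma 3** computes the mean of the linearized stale gradient.
- **Lemma 4** places the feedback responses of all layers in a common half-plane.
- **Lemma 5** deduces that the mean dynamics converges at the required rate, however the layers are coupled.
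- **Theorem 2** controls the fluctuations on a finite graph and passes to the nonlinear iteration.

#### 4.2.2 Details

Assume $\theta\le\theta_0$, and put $r=(1-\zeta)/\kappa$ and $\rho=1+r$. Then $r\le g/(10^5n)$.

Every $\xi$ is at least $g$. For $\operatorname{Re}s\ge-3r$, equation (2) gives $|F_i|\le g/(g-3r)$ and $|F_i-1|\le2|s|/g$. Hence every product $\Pi$ of at most $2n$ of the $F_i$ satisfies
$$|\Pi|\le2,\qquad|\Pi-1|\le\min\Big(3,\frac{8n|s|}g\Big)\le\frac{16n|s|}{|s|+g}.\tag{10}$$

Let $D_0=1$ and $D_i=F_1\cdots F_i$. Let $D$ be the diagonal matrix equal to $D_i$ on weight block $i$.

Linearize one period at $w^\star$, and let $e_t$ be the perturbation of the weights. Extend the random refresh processes to all $t\le0$, and set $e_t=e_0$ there. Every row written at a time $t\le0$ then holds its exact value at $w_0$, which reproduces the full broadcast in epoch 0.

Each path reads the weights with a *lag* equal to the sum of the ages it meets. Thus
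$$e_{t+1}=e_t-\sum_{k\ge0}B_{t,k}\,e_{t-k},\tag{11}$$
where $B_{t,k}$ is the sum of the paths whose lag at time $t$ is $k$. By stationarity, $\bar B_k=\mathbb EB_{t,k}$ does not depend on $t$.

**Lemma 3.** *For $|z|\le\rho$, the series $B(z)=\sum_k\bar B_kz^k$ satisfies*
$$\|B(z)-DQD\|\le\frac{64n\varrho|s|}{|s|+g}.$$

PROOF. A path crosses each exchange at most once. The refresh processes are independent and stationary. So the lag of a path is a sum of independent ages, with the corresponding product of the $F_i$ as its generating function. Write $\Pi_J$ for this product when the path crosses the set $J$.

A Gauss–Newton path between blocks $i$ and $j$ has product $D_iD_j$. With $R=\sum_JR_J$, we obtain
$$B(z)=D(Q-R)D+\sum_J\Pi_JR_J=DQD+\sum_J(\Pi_J-1)R_J+(R-DRD).$$
Now apply (10), using $\|R-DRD\|\le3\|D-I\|\|R\|$. □

**Lemma 4.** *Let $|z|\le\rho$, $|s|>16/\kappa$ and $\operatorname{Im}s\ge0$. Put $G_i=zD_i^2/s$. There are a number $m$ with $\frac{0.8g}{|s|+g}\le m\le1$ and a unit complex number $\nu$ with $\operatorname{Re}\nu\ge0$ such that*
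$$\operatorname{Re}\big(\nu(1+G_i)\big)\ge\frac m3|G_i|\qquad(0\le i\le n).$$

PROOF. Write $y=\operatorname{Im}s$. For $x\ge g$, put $\alpha(x)=\arg(x+s)$, which is nonnegative and nonincreasing in $x$. Define
$$m_0=\pi-\arg s-\alpha(g),\qquad\beta_j=\alpha(h_j)-\alpha(\omega_j),\qquad m=\min\Big(1,\;m_0+\frac12\sum_{j=1}^n\beta_j\Big).$$

Since $\operatorname{Re}s\ge-r$ and $r/|s|\le\frac1{16}$,
$$m_0=\arcsin\frac{g+\operatorname{Re}s}{|g+s|}+\arcsin\frac{\operatorname{Re}s}{|s|}\ge\frac{g-r}{|s|+g}-\frac{\pi r}{2|s|}\ge\frac{0.8g}{|s|+g}.$$
We also have
$$\beta_j\ge\sin\beta_j=\frac{31h_jy}{|s+h_j||s+32h_j|}\ge\frac{0.46\,h_jy}{\max(|s|,h_j)^2}.\tag{12}$$

Take $\nu=e^{\mathrm i(\pi-m)/2}$. Every $u$ in the sector $-(\pi-m)\le\arg u\le0$ satisfies
$$\operatorname{Re}(\nu u)\ge|u|\sin(m/2)\ge0.47\,m|u|.\tag{13}$$
The sector contains 1. It also contains $1+G_0=1/s$, because $\arg s\le\pi/2+0.1$. As $|z|\le1.01$, this proves the claim for $i=0$.

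For $i\ge1$, the band factors telescope:
$$D_i^2=\frac1{1+s/g_i}\cdot\prod_{j=1}^n\frac{1+s/h_j}{1+s/\omega_j}\cdot\frac1{1+s/\omega_1}\prod_{j=2}^i\frac1{(1+s/\omega_j)^2}.\tag{14}$$

*Case $|s|\le h_i$.* Define the phase lag
$$\vartheta=\arg s-\arg z-2\sum_{j\le i}\arg F_j,$$
so that $G_i=|G_i|e^{-\mathrm i\vartheta}$. Each term is nonnegative, and $-\arg z\le2y$. By (14),
$$\vartheta\le\arg s+\alpha(g)-\sum_{j=1}^n\beta_j+2y+2\sum_{j\le i}\alpha(\omega_j).$$
For $j\le i$ we have $|s|\le h_j$. Hence $\beta_j\ge0.46y/h_j$, while $\alpha(\omega_j)\le y/(31h_j)$. Also $2y\le0.1y/h_1$ by (3). The last two terms above are therefore at most $\frac12\sum_j\beta_j$. So $0\le\vartheta\le\pi-m$, and (13) applies to both 1 and $G_i$.

*Case $|s|>h_i$.* If $y\ge|s|/2$, then (12) gives $m\ge h_i/(9|s|)$. Otherwise $\alpha(g)\le\arg s<\pi/6$, so $m=1$ and the same bound holds.

In (14), the first factor has modulus at most $g_i/|s|$. Each of the $n$ ratios has modulus at most 32, and the remaining factors have a product of modulus at most 2. Hence
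$$|G_i|\le\frac{3\cdot32^ng_i}{|s|^2}\le\frac{0.03\,h_i}{|s|}\le\frac m3 .$$
It follows that $\operatorname{Re}(\nu(1+G_i))\ge0.47m-m/3\ge m/9\ge\frac m3|G_i|$. □

**Lemma 5.** *For $|z|\le\rho$, the matrix $\chi(z)=sI+zB(z)$ is invertible, and $\|\chi(z)^{-1}\|\le M:=8\kappa/\zeta$.*

PROOF. Put $\chi_0=sI+zDQD$. By Lemma 3 and the choice of $g$,
$$\|\chi-\chi_0\|\le\frac{\zeta}{1000}\cdot\frac{g|s|}{|s|+g}.\tag{15}$$

*Case $|s|\le16/\kappa$.* By (10) and the choice of $g$, we have $|1/(zD_i^2)-1|\le\zeta/32$ for every $i$. The Hermitian part of $(s/z)D^{-2}+Q$ is therefore at least
$$\frac1\kappa-r-\frac\zeta{2\kappa}=\frac\zeta{2\kappa}.$$
Since $\chi_0=zD\big((s/z)D^{-2}+Q\big)D$, its least singular value is at least $\zeta/(4\kappa)$. Subtracting (15) leaves at least $\zeta/(8\kappa)$.

*Case $|s|>16/\kappa$.* By conjugation we may assume $\operatorname{Im}s\ge0$. Let $\chi_0x=b$, and put $u=Q^{1/2}Dx$ and $v=QDx$. Then $\|v\|\le\|u\|$ and $sx=b-zDv$. Substituting into $\|u\|^2=v^*Dx$ gives
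$$\|u\|^2+\sum_iG_i\|v_i\|^2=v^*Db/s .$$
Multiply by $\nu$ and take real parts. Lemma 4 yields
$$\frac m3\,\frac{|z|}{|s|}\,\|Dv\|^2\le\frac{\|Dv\|\,\|b\|}{|s|}.$$
So $|z|\|Dv\|\le3\|b\|/m$, and hence $|s|\|x\|\le4\|b\|/m$.

The least singular value of $\chi_0$ is thus at least $\frac{g|s|}{5(|s|+g)}$. By (15), that of $\chi$ is at least half of this, which exceeds $\zeta/(8\kappa)$. □

**Theorem 2.** *For $L\ge2$ and $\gamma\in(0,1)$, there is a constant $C=C(L,\gamma)$ with the following property. Let $w^\star$ satisfy Definitions 2–4, and suppose*
$$T\ge C\kappa\log(2\kappa\Gamma),\qquad N\ge C\,\Gamma^2\kappa^2T .$$
*With probability at least $0.9$, CADENCE has load at most $C\theta^{c_L}$, and there is a neighborhood of $w^\star$ from which*
$$\|w_{jT}-w^\star\|\le e^{-\gamma jT/\kappa}\|w_0-w^\star\|\qquad\text{for all }j\ge0.$$
*The neighborhood may depend on the network, the graph and the schedule. If the iterates are affine in $w_0$, it is the whole space.*

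PROOF. Each period begins with a full broadcast. It therefore defines a $C^1$ map $w_0\mapsto w_T$ near $w^\star$, which fixes $w^\star$. It suffices to bound the load and to show that the derivative of this map at $w^\star$ has norm below $e^{-\gamma T/\kappa}$.

If $\theta>\theta_0$, the load is $1\le C\theta^{c_L}$ and the derivative is $(I-Q)^T$, so both claims hold. Assume $\theta\le\theta_0$.

*Fluctuations.* Define
$$Y^2=\sum_{0\le t<T}\sum_{k\ge0}\rho^{2k}\|B_{t,k}-\bar B_k\|_F^2,\qquad Z^2=\sum_{0\le t<T}\rho^{2t}\Big\|\sum_{k>t}B_{t,k}\Big\|^2 .$$
By (10) at $z=\rho^2$, every path satisfies $\mathbb E\rho^{2\,\rm lag}\le2$.

Fix $t$, and resample the rate and the refresh process of one cached row. Only paths through that row can change their lags. By Minkowski's inequality and Definition 4, the sequence $(\rho^kB_{t,k})_k$ changes by at most $2\sqrt2\,\Gamma/N$ in root mean square.

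The Efron–Stein inequality [21] bounds a variance by half the sum of such mean squared changes. Applying it coordinatewise over the $2nN$ rows gives
$$\mathbb EY^2\le8nT\Gamma^2/N.$$
The paths that cross some cache have total norm at most $2n\Gamma$, and $\rho^t\mathbf 1[{\rm lag}>t]\le\rho^{\rm lag}$. Minkowski's inequality gives
$$\mathbb EZ^2\le8n^2\Gamma^2T.$$

Apply Markov's inequality at level $1/30$ to $Y^2$, to $Z^2$, and to the number of rows sent, using (4). For large $C$, with probability at least $0.9$,
$$Y\le\frac1{4M},\qquad Z\le16n\Gamma\sqrt T,\qquad\text{load}\le1920n\psi+\frac1T\le C\theta^{c_L}.$$
Fix such a schedule.

*Contraction.* For $0\le t<T$, rewrite (11) as
$$e_{t+1}=e_t-\sum_{k\le t}\bar B_ke_{t-k}-d_t,\qquad d_t=\sum_{k\le t}(B_{t,k}-\bar B_k)e_{t-k}+\sum_{k>t}B_{t,k}e_0 .$$
Continue the first recursion with $d_t=0$ for $t\ge T$. The generating functions then satisfy $\chi(z)\hat e(z)=e_0-z\hat d(z)$.

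Write $\|e\|_\rho^2=\sum_{t\ge0}\rho^{2t}\|e_t\|^2$. By Lemma 5, $\chi^{-1}$ is analytic on $|z|\le\rho$. Parseval's identity gives
$$\|e\|_\rho\le M\big(\|e_0\|+2\|d\|_\rho\big)<\infty .$$
Cauchy–Schwarz gives $\|d\|_\rho\le Y\|e\|_\rho+Z\|e_0\|$. Combining the two bounds,
$$\rho^T\|e_T\|\le\|e\|_\rho\le66\,Mn\Gamma\sqrt T\,\|e_0\|.$$

Finally, (3) implies $\kappa\ge1/\zeta$, so $\log\rho\ge r-r^2/2\ge(\gamma+\zeta/2)/\kappa$. For $T\ge C\kappa\log(2\kappa\Gamma)$, we conclude that $\|e_T\|\le\frac12e^{-\gamma T/\kappa}\|e_0\|$. □

The hard instance meets the hypotheses of Theorem 2 once $T$, and then $N$, is large. The two theorems therefore match.

**Corollary 1.** *Fix $L\ge2$ and $\gamma\in(0,1)$, and let $\theta\le(\gamma/30)^3$. For long horizons, over networks that satisfy the hypotheses of Theorem 2, the worst-case least load that keeps pace $\gamma$ locally is $\Theta(\theta^{c_L})$. If $\varrho=O(1/\kappa)$, the traffic needed to reach a sufficiently small relative error $\varepsilon$ at this pace is*
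$$\Theta\Big(\kappa^{\frac12-\frac1{3\cdot2^{L-1}-2}}\log\frac1\varepsilon\Big)$$
*full broadcasts.*

## 5 RELATED WORK

**Historical Embeddings and Bounded Staleness.** Historical embeddings were introduced for sampled training in VR-GCN [4] and developed in GNNAutoScale [5]. SANCUS [1] combines them with the matrix formulation of CAGNET [3]. It is the source of our model and of our question. PipeGCN [6], DIGEST [7], IGLU [8] and the federated method of Guo et al. [9] prove convergence with stale quantities. SAT [10] and SNI-GNN [11] reduce staleness by predicting embeddings. Several of these guarantees are global and nonconvex, which ours is not. To our knowledge, none determines the least traffic that preserves the full-graph rate or proves a lower bound for all skipping rules.

**Delay, Momentum and Acceleration.** Arjevani et al. [14] analyze gradient descent with a fixed delay tightly, using generating functions. Mitliagkas et al. [12] observed that geometrically distributed staleness acts as Polyak's momentum [15], and that observation is our starting point. SAG [13] shows that a single table of randomly refreshed gradients can be highly efficient. Each of these results involves one stale stage. Our exponent comes from nested loops that share several stages.

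Irregular synchronous skipping resembles acceleration by Chebyshev step sizes [19]. Theorem 1(b) adapts the classical polynomial lower bound [18]. Theorem 1(a) also needs to bound the *coefficients* of the error polynomial by the traffic, and to carry that bound from layer to layer.

**Analytic Tools.** Shaping a feedback loop with fractional slopes goes back to Bode [16]. Control-theoretic analysis of optimization methods is developed in [17]. Proposition 1 is a case of Steutel's representation of mixtures of exponential laws [20], and Lemma 2 is the classical two-constants theorem [22].

## 6 CONCLUSION

We have determined the worst-case traffic that skip-broadcast training needs to keep the full-graph pace near a nondegenerate minimum, on large graphs with no dominant node. The required fraction of rows is $\Theta((1/\kappa+\varrho)^{c_L})$, and independent power-law refresh rates attain it. With small residual curvature, choosing when to send each row saves more embedding traffic than accelerating the optimizer with exact embeddings. With residual curvature bounded away from zero, a constant-factor saving is the best possible in the worst case. Two questions remain open: whether a similar guarantee holds far from a minimum, and how far the required graph size can be reduced.
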